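# Tree Modes for Parallel Hash Functions When the Number of Processors Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-based hash function must use the same tree on every machine, since the digest depends on it. We determine the cost of this constraint for long messages. In our model, a node of arity $a$ occupies one processor for $a$ units of time once its children are known, and communication is free. For each number of processors, a fixed tree for $l$ blocks is compared with the best tree for that number. With $L=3\log_3 l$, the least possible worst-case ratio of running times has the asymptotic expansion
$$1+L^{-1/2}+L^{-3/4}+L^{-7/8}+\cdots,$$
and we determine it up to $O(1/L)$. The least possible worst-case difference has the expansion $l^{1/2}+l^{1/4}+l^{1/8}+\cdots$, and we determine it up to $O(1)$. We also consider streamed modes, which do not know $l$, store $o(\sqrt l)$ values and discard no computation. They attain the optimal ratio up to $O(1/L)$, but their optimal difference is larger by a factor $\sqrt2$. Finally, we solve the two optimization problems when a node may overlap in time with its children.

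## 1 Introduction

A tree mode of operation builds a hash function from an inner function. The message blocks are placed at the leaves of a tree, each node hashes the values of its children, and the root gives the digest. This idea of Merkle [11] and Damgård [9] lets several processors share the computation.

Atighehchi and Rolland [5] asked which tree is the fastest when the inner function spends one unit of time per block. For trees with all leaves at the same depth, they minimized the parallel running time, which is about $3\log_3 l$ for $l$ blocks, and then the number of processors. Their optimal arities never exceed 5. Atighehchi later relaxed the condition on the leaves [2]. He also allowed a node to start before its children have ended, and gave trees tuned to a prescribed number of processors [3].

One of the premises of [5] is that the tree should not depend on the machine of the sender. But a tree chosen once and for all also has to be evaluated by recipients with few processors. Take a 9-block message. A single node needs 9 units of time on any machine. The perfect ternary tree needs 6 units with three processors, but 12 with one. More generally, a tree with arities at most 5 costs a single processor at least $5(l-1)/4$ units instead of $l$. On the other hand, a tree of bounded height cannot reach a logarithmic running time. This leads to our question: *how close to optimal can a single tree be on all machines at once?*

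Atighehchi and Bonnecaze [4] proposed different modes for different classes of devices, including streamed modes with growing arities. They measure time, work and memory up to constant factors, which are precisely what is at stake here. The tension between total work and parallel time is familiar in granularity control, see for instance Acar *et al.* [1]. The first square root in our formulas comes from this well-known balance. Similar quantities occur for multicast key trees, where Canetti *et al.* [8] studied storage–communication tradeoffs and Snoeyink *et al.* [12] obtained the bound $3\log_3 l$. As far as we know, neither the question above nor the sharp form of the tradeoff has been treated.

We call *slowdown* of a tree the largest ratio, over all $p$, between its running time on $p$ processors and that of the best tree for $p$ processors. The *delay* is the largest difference between these two times. Let $L=3\log_3 l$ and, for $x\ge4$,
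$$E(x)=x^{1/2}+x^{1/4}+\cdots+x^{1/2^J}-\frac32\log_3x-\frac J8,\qquad J=\lfloor\log_2\log_2x\rfloor .$$
With the cost model of [5] and no restriction on the shape of the tree, we obtain the following results.

- We determine, up to an additive constant, the least parallel running time of a tree with $l$ leaves and at most $m$ nodes, for $\sqrt l\le m\le l/2$. In the lower levels of our construction, each arity is about the square root of the one below.
- The least delay is $E(l)+O(1)$.
- The least slowdown is $1+(E(L)+O(1))/L$, and so tends to 1. It is attained, to this precision, by a mode which does not know $l$ and has a sequential implementation storing $O(\log l)$ hash states.
- For streamed modes in the sense of Section 2.3, the least possible upper limit of the delay divided by $\sqrt l$ is $\sqrt2$.
- If nodes may be interrupted and may overlap with their children, the formulas for the least delay and slowdown hold with $\log_2l$ in place of $L$ and $\sqrt x-\frac14\log_2x$ in place of $E(x)$.

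Section 2 contains the definitions. Section 3 establishes the tradeoff and deduces the least delay and slowdown. Section 4 deals with the delay of streamed modes and Section 5 with overlapping nodes. We conclude in Section 6. Some calculus is deferred to Appendix A.

## 2 Preliminaries

### 2.1 Tree structures

A tree has $l\ge2$ leaves, which are the message blocks. The word *node* is reserved for the other vertices. The *arity* of a node is its number of children, at least 1. A *base node* has only leaves as children. Leaves may lie at different depths, and a node may have both leaves and nodes as children.

We denote by $m(T)$ the number of nodes of $T$. The *total work* $W(T)$ is the sum of all arities, so that
$$W(T)=l+m(T)-1.$$
The *parallel running time* $D(T)$ is the largest sum of arities on a path from a leaf to the root.

We write $\lambda(x)=3\log_3x$ and $L=\lambda(l)$. We have $\lambda(a)\le a$ for integers $a\ge1$, and $\lambda(x)\le x+1$ for real $x>0$. All implied constants are absolute.

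### 2.2 Parallel computation model

There are $p$ identical processors with a shared memory, and the message is available at time 0. A node of arity $a$ can start when all its children are known. It then occupies one processor for $a$ consecutive units of time.

Let $t_p(T)$ be the least time needed to evaluate $T$, and let $t_p^*$ be its minimum over all trees with $l$ leaves. The slowdown and the delay of $T$ are
$$S(T)=\max_{p\ge1}\frac{t_p(T)}{t_p^*},\qquad R(T)=\max_{p\ge1}\bigl(t_p(T)-t_p^*\bigr).$$
Thus the schedule may depend on $p$, but the tree may not.

Clearly $t_1(T)=W(T)$ and $t_1^*=l$. Also $t_p(T)\ge D(T)$, with equality for $p\ge m(T)$. Graham's bound [10] states that any schedule which leaves no processor idle while a node is ready ends within
$$\frac{W(T)}p+\Bigl(1-\frac1p\Bigr)D(T). \tag{1}$$

**Lemma 1.** *For every $p$ we have $t_p^*\ge\max(l/p,L)$. For $p$ large enough, $t_p^*<L+3$. For $p\le l$,*
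$$t_p^*\ge l/p+\lambda(p)-3.$$

*Proof.* Give weight 1 to the root, and let each node share its weight equally among its children. If the arities of the proper ancestors of a vertex sum to at most $d$, its weight is at least $3^{-d/3}$. So a set of such vertices, none an ancestor of another, has at most $3^{d/3}$ elements. Applied to the leaves, this gives $D(T)\ge L$. Together with $W(T)\ge l$, this proves the first claim. A ternary tree gives the second.

Consider a schedule ending at time $t\ge L\ge\lambda(p)$. The proper ancestors of a node running at time $t-s$ are executed later, one after the other. Hence at most $\min(p,3^{s/3})$ nodes are running at that time, and
$$l\le\int_0^t\min(p,3^{s/3})\,ds\le3p+p\,(t-\lambda(p)).\qquad\square$$

### 2.3 Streamed modes

A *mode* is a sequence of trees $(T_l)$, one for each length. Consider a sequential implementation which reads the blocks in order, learns $l$ only when the message ends, and performs only computations that belong to the final tree.

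Its state after $i$ blocks is a forest $F_i$ on these blocks, with each node marked finished or unfinished. Only roots can be unfinished, and a finished node never gets another child. Both $F_{i+1}$ and $T_i$ are obtained by extending $F_i$. The *memory* is the number of components of $F_i$, isolated blocks included. A mode is *streamed* if it has such an implementation with memory $o(\sqrt i)$.

### 2.4 Auxiliary functions

For $x\ge2$, let
$$g(x)=2\sum_{j\ge1}\bigl(x^{1/2^j}-1\bigr)+\frac74\log_2\log_2x,$$
$$\varphi(x)=x+g(x),\qquad \sigma(x)=\varphi(x)-2\lambda(x).$$
The function $g$ satisfies
$$g(x)=2\sqrt x-\tfrac14+g(\sqrt x)\quad(x\ge4),\qquad xg'(x)=\sqrt x+O(x^{1/4}). \tag{2}$$
In particular, $\varphi(x)$ and $\sigma(x)$ both equal $x+2\sqrt x+O(x^{1/4})$, and their derivatives tend to 1. For large $x$, we denote by $U(x)$ the solution $u$ of $u\,\sigma(u)=x$. The next lemma is proved in Appendix A.

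**Lemma 2.** *For any sufficiently large integer constant $K$:*

1. *The function $\psi(x)=\varphi(x)+1/\ln x$ satisfies $\psi(x)-\psi(v)\le x+x/v$ for all $x,v\ge K$.*
2. *If $x\ge K$ and $v=\sqrt x-\frac12x^{1/4}+O(1)$, then $\varphi(x)-\varphi(v)=x+x/v+O(x^{-1/8})$.*
3. *For large $x$, we have $U(x)\le\sqrt x$, $U(x)\sim\sqrt x$, $0<U'(x)=O(x^{-1/2})$ and*
$$\sigma(U(x))=x/U(x)=E(x)+O(1).$$

## 3 Optimization of hash trees for all machines

### 3.1 Minimizing the running time for a given total work

A single processor pays one extra unit for each node other than the root, whereas a large machine pays $D(T)$. We begin with the tradeoff between these two costs.

**Theorem 1.** *Let $2\le u\le\sqrt l$.*

- *Every tree with $l$ leaves and at most $l/u$ nodes satisfies $D(T)\ge L+\sigma(u)-O(1)$.*
- *If $m=l/u$ is an integer, there is a tree $B(l,m)$ with $l$ leaves, at most $m$ nodes and $D\le L+\sigma(u)+O(1)$.*

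*Proof of the lower bound.* If $u<K+1$, the inequality $D(T)\ge L$ suffices. Otherwise, give each vertex the score
$$z=\frac{\text{number of leaves in its subtree}}{u-1}-\text{number of nodes in its subtree}.$$
A leaf has score $1/(u-1)\le1/K$. The root has score at least $l/(u-1)-l/u\ge l/u^2\ge1$. The scores of the children of a node of score $z$ sum to $z+1$.

Descend from the root, always choosing a child of largest score. All scores on this path are positive. Number them $z_0,\dots,z_n$ from the leaf to the root, and let $a_1,\dots,a_n$ be the corresponding arities. Then
$$a_iz_{i-1}\ge z_i+1.$$
Put $x_i=1/z_i$, and let $k\ge1$ be the first index with $z_k>1/K$. We bound $a_i$ in three ranges.

- For $i<k$, Lemma 2(1) gives
$$a_i\ge x_{i-1}+x_{i-1}/x_i\ge\psi(x_{i-1})-\psi(x_i).$$
- For $i=k$, the same lemma with $v=K$ and the inequality $x_{k-1}\ge1$ give
$$a_k\ge x_{k-1}+\frac{x_{k-1}}K+x_{k-1}\Bigl(z_k-\frac1K\Bigr)\ge\psi(x_{k-1})-\psi(K)+\lambda(z_k)-2.$$
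- For $i>k$, we have $a_i\ge\lambda(a_i)\ge\lambda(z_i)-\lambda(z_{i-1})$.

Summing, we obtain
$$D(T)\ge\psi(u-1)+\lambda(l/u^2)-O(1)=L+\sigma(u)-O(1).\qquad\square$$

Lemma 2(2) tells us which arities make this argument tight. They are not integers, and rounding them up could lose a constant at each of about $\log\log u$ levels. We therefore round the numbers of nodes, and let the base nodes compensate for the irregularities above them.

> **Algorithm 1**
>
> INPUT: integers $l,m$ with $\sqrt l\le m\le l/2$.
> OUTPUT: the tree $B(l,m)$.
>
> 1. Set $n_0=l$, $m_0=m$ and $u_0=u=l/m$. While $u_i\ge K$, set
> $$m_{i+1}=\bigl\lceil m_i\bigl(u_i^{-1/2}+\tfrac12u_i^{-3/4}\bigr)\bigr\rceil,\quad n_{i+1}=m_i-m_{i+1},\quad u_{i+1}=\frac{n_{i+1}}{m_{i+1}}.$$
> Let $h$ be the first index with $u_h<K$. If $h=0$, go to step 5.
> 2. Create levels $1,\dots,h$ with $n_1,\dots,n_h$ nodes. For $i\ge2$, share the nodes of level $i-1$ as evenly as possible among those of level $i$.
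> 3. Share the $l$ leaves among the nodes of level 1 so that the sums of arities from level 1 to level $h$, over all paths, differ by at most one.
> 4. Let $r=\lfloor\sqrt u\rfloor$. Add one leaf to each base node. Remove $r$ leaves from each of $\lfloor n_1/r\rfloor$ base nodes, which are called *short*. Remove $n_1\bmod r$ leaves from another base node.
> 5. Put the $n_h$ vertices of level $h$ under $\lceil n_h/(3K)\rceil$ nodes of arity at most $3K$. Join these nodes by a ternary tree of minimum height without nodes of arity 1.

Step 4 is only needed for Section 3.2.

*Proof of the upper bound.* We enlarge $K$ if necessary. We first check by induction that $m_i\ge u_i$. This holds for $i=0$. If it holds for some $i<h$ and $x=u_i$, then
$$\frac{m_{i+1}}{m_i}=x^{-1/2}+\tfrac12x^{-3/4}+O(x^{-1}),\qquad u_{i+1}=\frac{m_i}{m_{i+1}}-1=\sqrt x-\tfrac12x^{1/4}+O(1). \tag{3}$$
Hence $2\le u_{i+1}\le\sqrt x\le m_i/\sqrt x\le m_{i+1}$, as required.

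It follows that $h\le\log_2u$. It also follows that, for each fixed $\varepsilon>0$ and all $i<h$,
$$\sum_{j\le i}u_j^{-\varepsilon}=O(u_i^{-\varepsilon}). \tag{4}$$

*Number of nodes.* Levels $1,\dots,h$ contain $m-m_h$ nodes. If $n_h\le3K$, step 5 creates one node. Otherwise it creates at most $2\lceil n_h/(3K)\rceil-1\le n_h/K<m_h$ nodes. In both cases the total is at most $m$.

*Top of the tree.* By (3), $m_{i+1}/u_{i+1}=(m_i/u_i)(1+O(u_i^{-1/4}))$. With (4), this gives
$$n_h=u_h^2\cdot\frac{m_h}{u_h}=O(m/u)=O(l/u^2).$$
Step 5 therefore adds at most $\lambda(l/u^2)+O(1)$ to any path. This settles the case $h=0$.

*Lower levels.* The mean arity of level $i$ is
$$a_i=\frac{n_{i-1}}{n_i}=u_{i-1}+\frac{u_{i-1}}{u_i}.$$
By (3), (4) and Lemma 2(2), we have $a_1+\dots+a_h=\varphi(u)+O(1)$.

For $i\ge2$, the number of base nodes below a node of level $i$ is at most
$$\prod_{j=2}^i(a_j+1)=\frac{n_1}{n_i}\bigl(1+O(1/u_{i-1})\bigr).$$
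A proportion $a_i-\lfloor a_i\rfloor$ of the nodes of level $i$ have arity $\lfloor a_i\rfloor+1$, and the others have arity $\lfloor a_i\rfloor$. So, on average over the base nodes, the ancestor at level $i$ has arity at most $a_i+O(1/u_{i-1})$.

The sums considered in step 3 thus have an average, over the base nodes, of at most $\varphi(u)+O(1)$. They differ by at most one, so each is at most $\varphi(u)+O(1)$. Step 4 adds at most one to any path, and hence
$$D\le\varphi(u)+\lambda(l/u^2)+O(1)=L+\sigma(u)+O(1).$$

Finally, steps 3 and 4 are feasible. The contributions of levels $2,\dots,h$ to two paths differ by at most $h-1$. The base arities required in step 3 are therefore within $h$ of $a_1\ge u$, and exceed $r$. $\square$

### 3.2 Scheduling on an intermediate number of processors

The bound (1) is slightly too weak for our purposes. When $p$ is just below the number of base nodes, the last few of them need an extra round. The short nodes make this round cheaper.

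We consider families of trees, depending on a parameter $u\to\infty$, with the following properties.

- (P1) There are at most $(1+o(1))\,l/u$ nodes.
- (P2) Each leaf is a child of a base node of arity at most $u+\sqrt u+O(u^{1/4})$.
- (P3) Certain base nodes, called short, have arity at most $u+O(u^{1/4})$. Together they hold at least $(1-o(1))\,l/\sqrt u$ leaves.
- (P4) The arities of the proper ancestors of any base node sum to at most $\lambda(l/u^2)+\sqrt u+O(u^{1/4})$.

The trees $B(l,m)$ have these properties. Indeed, $a_1=u+\sqrt u+O(u^{1/4})$, and the base arities before step 4 are within $h$ of $a_1$. Since $n_1\sim m\ge u$, there are $(1+o(1))\,m/\sqrt u$ short nodes, each with $u+O(u^{1/4})$ leaves. Lastly, $\sum_{i=2}^h(a_i+1)\le\varphi(u)-a_1+h+O(1)=\sqrt u+O(u^{1/4})$.

**Lemma 3.** *Assume (P1)–(P4). For $u$ large enough and every $p\le m(T)$,*
$$t_p(T)\le\frac{W(T)}p+\Bigl(1-\frac1p\Bigr)\Bigl(L+\sigma(u)-\frac{\sqrt u}2\Bigr).$$

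*Proof.* List the base nodes with the short ones last, as in Graham's longest-first rule [10]. Each processor, when free, takes the next node of the list. Consider a base node which ends last, and let $a$ be its arity. Until it starts, all processors are busy with earlier nodes of the list.

If this node is short, it ends by time $(l-a)/p+a$. Otherwise it ends by time $(l-l'-a)/p+a$, where $l'$ is the number of leaves in short nodes. By (P1) and (P3), $l'/p\ge(1-o(1))\sqrt u$. Using (P3) in the first case and (P2) in the second, all base nodes are finished by time
$$\frac lp+\Bigl(1-\frac1p\Bigr)\bigl(u+o(\sqrt u)\bigr).$$
We then evaluate the other nodes. By Graham's bound applied to these nodes, and by (P4), this takes at most
$$\frac{W(T)-l}p+\Bigl(1-\frac1p\Bigr)\bigl(L+\sqrt u+o(\sqrt u)\bigr).$$
Since $\sigma(u)=u+2\sqrt u+o(\sqrt u)$, the result follows. $\square$

### 3.3 Minimizing the delay

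**Theorem 2.** *The least delay of a tree with $l$ leaves is $E(l)+O(1)$.*

*Proof.* For the lower bound, let $u=U(l)$, so that $l/u=\sigma(u)=E(l)+O(1)$. A tree with more than $l/u$ nodes loses more than $\sigma(u)-1$ units on one processor. Any other tree loses at least $\sigma(u)-O(1)$ units for large $p$, by Theorem 1 and Lemma 1.

For the upper bound, let $m=\lceil l/U(l)\rceil$, $u=l/m$ and $T=B(l,m)$. Both $m$ and $\sigma(u)$ are at most $E(l)+O(1)$.

If $p\ge m(T)$, then $t_p(T)-t_p^*\le D(T)-L\le\sigma(u)+O(1)$. Otherwise we use Lemma 3. Since $u\sim\sqrt l$, we have $L\le\sqrt u/2$ for large $l$, and so
$$t_p(T)-t_p^*\le t_p(T)-\frac lp\le\frac mp+\Bigl(1-\frac1p\Bigr)\sigma(u)\le E(l)+O(1).\qquad\square$$

**Example.** For $l=10^8$, we have $E(l)\approx10087.5$. Take the truncated tree whose levels have arities $10017,104,8,4,3$, from the base to the root. It loses 10095 units on one processor. On a large machine it takes 10136 units instead of the optimal 51, and so loses 10085.

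### 3.4 Minimizing the slowdown

For the slowdown, the appropriate parameter is $u=U(L)\sim\sqrt L$. It varies so slowly with $l$ that it can be adjusted while the message is read.

Let $k_j=\lceil U(\lambda(\max(j,j_0)))\rceil$, where the constant $j_0$ is large enough that all $k_j$ are defined and at least $K$. We call $B(k_j^2,k_j)$ the *$j$-th tile*.

> **Algorithm 2**
>
> INPUT: a message whose length $l$ need not be known.
> OUTPUT: a tree $T_l$.
>
> 1. Fill the leaves of tiles $1,2,\dots$ with the message blocks, from left to right. Let $n$ be the number of tiles used.
> 2. In the last tile, delete the unused leaves and the nodes with no leaf left below them.
> 3. Join the $n$ roots by $\lceil\log_3n\rceil$ levels, grouping by threes from the left. The last group of a level may have one or two elements.

**Theorem 3.** *The least slowdown of a tree with $l$ leaves is*
$$1+\frac{E(L)+O(1)}L.$$
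*The trees of Algorithm 2 have a slowdown of this form, and make up a streamed mode with memory $O(\log l)$.*

*Proof.* Let $u=U(L)$, so that $u^2\sim L$ and $1/u=\sigma(u)/L=(E(L)+O(1))/L$.

*Lower bound.* If $m(T)>l/u$, then $t_1(T)/t_1^*>1+1/u-1/l$. Otherwise Theorem 1 and Lemma 1 give, for large $p$,
$$\frac{t_p(T)}{t_p^*}\ge\frac{L+\sigma(u)-O(1)}{L+3}=1+\frac1u-O(1/L).$$

*Shape of $T_l$.* Let $l$ be large. For $j\le n\le l$ we have $k_j\le u+1$, and hence $n\ge l/(u+1)^2$. Call the $j$-th tile *typical* if $n/L^2\le j<n$. For such a tile, $\lambda(j)=L-O(\log L)$, so $k_j=u+O(1)$ by Lemma 2(3). There are only $O(n/L^2)$ other tiles. Thus $l\sim nu^2$, and the typical tiles hold $(1-o(1))\,l$ leaves.

A typical tile has at most $k_j=k_j^2/u+O(1)$ nodes. The other tiles and the ternary levels have $O(n)$ nodes altogether. By Theorem 1, each tile has parallel running time at most $\varphi(k_j)+O(1)\le\varphi(u)+O(1)$. The ternary levels add $\lambda(l/u^2)+O(1)$. Therefore
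$$m(T_l)\le l/u+O(l/L),\qquad D(T_l)\le L+\sigma(u)+O(1). \tag{5}$$
This gives (P1). Properties (P2) and (P4) follow from the same properties of the tiles, with the ternary levels added for (P4). The short nodes of the typical tiles give (P3).

*Running time.* Recall that $L+\sigma(u)=(1+1/u)L$. For $p\ge m(T_l)$, the desired bound follows from (5) and $t_p^*\ge L$.

For smaller $p$, put $y=l/p$. Lemma 3 and (5) give
$$t_p(T_l)\le(1+1/u)(y+L)-\sqrt u/2+O(y/L).$$
By Lemma 1, $y+L\le t_p^*+\lambda(y)+3$. Hence
$$t_p(T_l)\le(1+1/u)\,t_p^*+2\lambda(y)-\sqrt u/2+O(1+y/L).$$
If $y\le L^2$, then $2\lambda(y)\le\sqrt u/2$ for large $l$. If $y>L^2$, then $\lambda(y)=O(\sqrt y)=O(y/L)$. Since $t_p^*\ge\max(y,L)$, in both cases
$$t_p(T_l)/t_p^*\le1+1/u+O(1/L).$$

*Memory.* After block $i$, we leave unfinished only its ancestors in $T_i$. There are at most $D(T_i)=O(\log i)$ of them. $\square$

*Remark 1.* These results only concern the topology. The Sakura coding [6], which satisfies the soundness conditions of Bertoni *et al.* [7], can be used to format the nodes of our trees. Our cost model does not charge for frame bits.

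## 4 About the delay of streamed modes

By Theorem 3, not knowing the message length costs at most $O(1/L)$ in slowdown. For the delay, it changes the leading term.

**Theorem 4.** *Every streamed mode satisfies $\limsup_{l\to\infty}R(T_l)/\sqrt l\ge\sqrt2$. There is a streamed mode with constant memory and $R(T_l)\le\sqrt{2l}+O(l^{1/4})$.*

*Proof.* Suppose that the upper limit is finite, and let $\alpha$ exceed it. For all $i$ beyond some $i_0$, Lemma 1 gives
$$D(T_i)\le R(T_i)+\lambda(i)+3\le\alpha\sqrt i.$$
So no node of $F_i$ has more than $\alpha\sqrt i$ children.

Let $b_i$ be the number of blocks with a finished parent in $F_i$. Every other block is isolated or is a child of an unfinished root. As $F_i$ has $o(\sqrt i)$ components, $b_i=i-o(i)$.

Between $F_{i-1}$ and $F_i$, at least $(b_i-b_{i-1})/(\alpha\sqrt i)$ nodes become finished. Summation by parts yields
$$m(T_l)\ge\frac1\alpha\sum_{i_0<i\le l}\frac{b_i-b_{i-1}}{\sqrt i}=\Bigl(\frac2\alpha+o(1)\Bigr)\sqrt l.$$
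Since $R(T_l)\ge m(T_l)-1$, we get $\alpha\ge2/\alpha$. This proves the lower bound.

For the construction we use growing arities, as in [3,4]. The $j$-th base node takes the next $j$ blocks. The $j$-th node of the second level takes the next $j$ base nodes. The root takes all nodes of the second level. Three hash states suffice, and both $m(T_l)$ and $D(T_l)$ are at most $\sqrt{2l}+O(l^{1/4})$. By (1), $t_p(T_l)-l/p\le\max(m(T_l),D(T_l))$ for every $p$. $\square$

## 5 About overlapping nodes

In [3], a node may absorb its first children while the later ones are still being computed. We formalize this as follows. A node of arity $a$ is a chain of $a$ unit steps. Its $j$-th step needs only the preceding step and the value of its $j$-th child. Any processor may perform any step. In this section, $t_p(T)$, $t_p^*$, the delay and the slowdown all refer to this model.

**Theorem 5.** *Let $\Lambda=\log_2l$ and $E_2(x)=\sqrt x-\frac14\log_2x$. With overlapping nodes, the least delay is $E_2(l)+O(1)$ and the least slowdown is $1+(E_2(\Lambda)+O(1))/\Lambda$.*

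*Proof.* We still have $t_1(T)=l+m(T)-1$. The steps form a tree in which each step has at most two predecessors. By the weight argument of Lemma 1, at most $\min(2^d,p,m(T))$ steps are executed in the $(d+1)$-th unit of time from the end. Summing over $d$ gives $t_p(T)\ge\Lambda$. It also gives, for any integer $q$ with $\min(p,m(T))\le q\le l$,
$$t_p(T)\ge l/q+\log_2q-2. \tag{6}$$

For $m\le l$, let $C_m$ be the tree proposed in [3] for $m$ processors. Each of its $m$ nodes first absorbs at most $\lceil l/m\rceil$ blocks. Then, in each of $\lceil\log_2m\rceil$ rounds, the remaining nodes are paired and one node of each pair absorbs the value of the other.

On $p\le m$ processors, the first phase fits in $\lceil l/p\rceil$ units. To see this, fill the processors one after the other. When a chain is split, run its first part at the beginning of the next processor. Its two parts do not overlap, because $\lceil l/m\rceil\le\lceil l/p\rceil$. The rounds contain $m-1$ steps altogether, so
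$$t_p(C_m)\le(l+m)/p+\log_2m+2\qquad(p\le m). \tag{7}$$
In particular, $t_p^*=\Lambda+O(1)$ for $p\ge l$.

Take $x=l$ for the delay and $x=\Lambda$ for the slowdown. Define $u$ and $s$ by $s=u-\log_2u$ and $us=x$. Then $u+s=2\sqrt x+o(1)$ and $u-s=\frac12\log_2x+o(1)$, so $s=E_2(x)+o(1)$.

A tree with more than $l/u$ nodes has $t_1(T)>l+l/u-1$. For any other tree, (6) with $q=\lfloor l/u\rfloor$ gives $t_p(T)\ge\Lambda+s-O(1)$ for all $p$. Both lower bounds follow.

For the upper bounds, take $m=\lceil l/u\rceil$. If $p\ge m$, (7) gives $t_p(C_m)\le t_m(C_m)\le\Lambda+s+O(1)$, which suffices. Suppose now that $p<m$.

- For the delay, $m=s+O(1)$. The loss is $m-1$ when $p=1$, and at most $m/2+\log_2m+2\le m+O(1)$ when $p\ge2$.
- For the slowdown, put $y=l/p$. By (6), $y+\Lambda\le t_p^*+\log_2y+2$. By (7),
$$t_p(C_m)\le(1+1/u)(y+\Lambda)-s+O(1)\le(1+1/u)\,t_p^*+2\log_2y-s+O(1).$$
For large $l$, we have $2\log_2y\le s$ if $y\le\Lambda^2$, and $\log_2y=O(y/\Lambda)$ otherwise. Since $t_p^*\ge\max(y,\Lambda)$, the ratio is at most $1+1/u+O(1/\Lambda)$, and $1/u=s/\Lambda$. $\square$

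## 6 Conclusion

In the cost model of [5], one tree mode can be asymptotically optimal for every number of processors, without knowing the message length. We have determined the unavoidable slowdown up to $O(1/\log l)$, and the unavoidable delay up to $O(1)$. The mode which attains this slowdown is ternary near the root, and its lowest levels have arities of about $L^{1/2},L^{1/4},L^{1/8},\dots$. The terms beyond the first square root disappear from the formulas, apart from a logarithm, when nodes may overlap with their children.

We have not optimized the implied constants. Since $L$ is small for practical message lengths, choosing concrete arities would require a separate numerical study.

## A Proof of Lemma 2

Throughout, $w=\sqrt x$.

### A.1 The inequality for $\psi$

The function $\gamma(t)=g(e^t)+1/t$ is convex for $t\ge2$, because
$$\gamma''(t)\ge\frac12e^{t/2}-\frac7{4t^2\ln2}>0.$$
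Write $v=we^\theta$, and let $\beta=\gamma'(\ln w)$. By (2), $\beta=\sqrt w+O(w^{1/4})$. We also have $x/v+v=2w\cosh\theta\ge2w+w\theta^2$. Hence
$$\frac xv+\psi(v)\ge2w+w\theta^2+\gamma(\ln w)+\beta\theta\ge2w+g(w)+\frac2{\ln x}-\frac{\beta^2}{4w}.$$
Since $\beta^2/(4w)=\frac14+O(x^{-1/8})$, the right side equals $g(x)+2/\ln x-O(x^{-1/8})$ by (2). For large $x$, this is at least $g(x)+1/\ln x=\psi(x)-x$.

### A.2 The case of near equality

Let $\delta=v-w=-\frac12\sqrt w+O(1)$. Then
$$\frac xv+v=2w+\frac{\delta^2}v=2w+\frac14+O(w^{-1/2}).$$
By (2) and the mean value theorem, $g(v)=g(w)-\frac12+O(w^{-1/4})$. Adding these two estimates gives $x/v+\varphi(v)=g(x)+O(x^{-1/8})$, which is the claim.

### A.3 The function $U$

For large $u$, we have $\sigma(u)\ge u$, and the derivative of $u\sigma(u)$ is $(2+o(1))u$. This gives the first three claims.

Let $u=U(x)$ and $s=\sigma(u)=x/u$. Then $u\le w\le s$ and $s-u=O(x^{1/4})$. From $(s+u)^2=4x+(s-u)^2$, we get $s+u=2w+O(1)$. Since $g'=O(x^{-1/4})$ on $[u,w]$, we also have
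$$s-u=g(u)-2\lambda(u)=g(w)-\lambda(x)+O(1).$$
Adding and using (2), we obtain $s=\frac12g(x)-\frac12\lambda(x)+O(1)$.

Finally, apply (2) $J=\lfloor\log_2\log_2x\rfloor$ times. As $2\le x^{1/2^J}<4$, this gives
$$g(x)=2\sum_{j=1}^Jx^{1/2^j}-\frac J4+O(1).$$
Therefore $s=E(x)+O(1)$. $\square$
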